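# The exponential cost of drift in quantum tomography with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography with randomized single-copy measurements keeps its sample complexity when the source is not independent and identically distributed (i.i.d.), provided that the target is the time-averaged state. We show that this robustness can fail exponentially once two copies are measured together. We construct observables on $\mathrm{poly}(L)$ qubits whose expectation values can be estimated, for every state, from $\mathrm{poly}(L)$ identical copies while storing one copy at a time. For a drifting source, the same task requires more than $2^L$ samples, even with a persistent quantum memory as large as $L$ copies and unlimited classical memory. The source is fixed in advance and varies slowly, and the requested expectation values stay essentially constant. Randomly reordering its emissions makes the task easy again. Hence no general reduction from non-i.i.d. to i.i.d. learning can preserve both sample efficiency and a small quantum memory. Finally, we show that the exponential two-copy advantage for Pauli observables survives arbitrary drift.

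## I. Introduction

Shadow tomography asks for the expectation values of many observables on an unknown state [1]. A small quantum memory can reduce its cost exponentially. All $4^m$ Pauli expectation values of an $m$-qubit state can be estimated from polynomially many copies measured in pairs, whereas single-copy measurements need exponentially many [2–5]. These results assume an i.i.d. source.

Real sources drift, and recent work suggests that this does little harm. Zambrano proved that projected least-squares tomography reconstructs the average $\bar\rho_N=\frac1N\sum_t\rho_t$ of an adaptive sequence of states at the i.i.d. rate [6]. Analogous guarantees hold for classical shadows and certification [7, 8]. These protocols measure each system on arrival. At the other extreme, when all systems are available at once, shadow tomography and identity testing extend to non-identical product states [9, 10]. De Finetti theorems also transfer general i.i.d. algorithms at polynomial cost if the systems can be accessed in random order [11].

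Two-copy experiments lie between these extremes, and they are sensitive to the order of the emissions. Suppose that a source alternates between $(I+P)/d$ and $I/d$ for an unknown Pauli operator $P$. Bell measurements on neighboring systems give uniformly random outcomes, although $P$ has average expectation $1/2$. A random delay repairs this example, but it cannot reproduce a random pairing of the whole run. About half of all random pairs straddle the midpoint of the run, while a memory for $k$ copies lets only $k$ pairs do so. Can every advantage of a small quantum memory nevertheless be recovered for a drifting source?

We show that it cannot. Informally, there is a shadow tomography task on $\mathrm{poly}(L)$ qubits with the following sample complexities.

| Source | Copies stored | Samples |
|---|---|---|
| identical states | $1$ | $\mathrm{poly}(L)$ |
| non-identical states, random order | $1$ | $\mathrm{poly}(L)$ |
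| non-identical states, fixed order | $L$ | more than $2^L$ |
| non-identical states, fixed order | a large enough $\mathrm{poly}(L)$ | $\mathrm{poly}(L)$ |

The lower bound allows arbitrary coherent processing of the memory throughout the run. To our knowledge, this is the first superpolynomial separation between i.i.d. and non-i.i.d. sources for estimating linear properties. It is a quantum effect, since classical samples could be recorded and shuffled. It also depends on the observables. For Pauli operators, we give a protocol that stores one copy and handles every trajectory with $O(m/\epsilon^6)$ samples.

Our starting point is the discovery of King, Wan and McClean that displacement operators are easy to learn from a state and its complex conjugate, but hard to learn from a few copies of the state alone [12]. We arrange such states on a tree. The design borrows from the detection of double spending in electronic cash [13], and from the sequences that vary on every time scale in selective prediction [14]. The lower bounds for quantum memory in Refs. [3, 5, 15] concern identical copies. From this line of work we take the matrix-product description of a protocol and the use of rank-constrained second moments. Order effects are also known for quantum algorithms on classical data streams [16], where the resource is total space. Here classical space is free.

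Section II presents the model, the construction and the separation. Section III treats Pauli observables, and Section IV concludes. The appendices contain the proofs.

## II. Shadow tomography of a drifting source

### A. Source and memory model

In round $t=1,\dots,N$, the source emits a system in a state $\rho_t$ on $\mathbb C^d$. In this section the trajectory is fixed before the experiment, so the joint state is $\rho_1\otimes\cdots\otimes\rho_N$. This is a special case of the adaptive model of Ref. [6], to which our lower bound therefore also applies. Given observables $O_1,\dots,O_M$, the task is to estimate every $\operatorname{tr}(O_a\bar\rho_N)$.

A protocol *stores $k$ copies* if the quantum system it carries from one round to the next has dimension at most $d^k$. In each round it applies an arbitrary instrument, chosen from the earlier outcomes, to this memory and the new system. The memory may use any encoding and need never be reset. Classical storage, computation and workspace within a round are unrestricted. We call the list of all outcomes the *record*. We write sums over outcomes, which become integrals for continuous outcomes.

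A large memory or a random order removes the effect of drift, by a standard argument.

**Lemma 1.** *Suppose that a protocol solves the task from $n$ identical copies of any state, with failure probability at most $\delta$. On $n$ systems drawn from a trajectory uniformly without replacement, in random order, it solves the task for $\bar\rho_N$ with failure probability at most $\delta+n^2/N$.*

Indeed, drawing with replacement gives exactly $\bar\rho_N^{\otimes n}$, and an index repeats with probability at most $n^2/N$.

### B. The observables

Throughout, $L$ is a sufficiently large integer, and

$$
\begin{gathered}
\ell=L^3,\qquad H=(\ell+1)(L+1),\qquad w=L^{-11},\qquad J=L^{28},\\
c=L^{34},\qquad g=16L(L+1),\qquad Z=2^{8cL},\qquad M=Z^6 .
\end{gathered}
$$

Fix a prime $q$ with $Z^{2g\ell}<q<2Z^{2g\ell}$, and let $\zeta=e^{2\pi i/q}$. We have not optimized the exponents.

*Registers.* A register consists of $\nu$ qudits of dimension $q$. A *key* $\kappa=(\kappa_1,\kappa_2)\in\mathbb F_q^{2\nu}$ defines the displacement operator

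$$
W_+(\kappa)|z\rangle=\zeta^{\kappa_2\cdot z+\kappa_1\cdot\kappa_2/2}\,|z+\kappa_1\rangle
$$

and its complex conjugate $W_-(\kappa)$. Exponents of $\zeta$ are computed in $\mathbb F_q$. With $[\kappa,\kappa']=\kappa_2\cdot\kappa_1'-\kappa_1\cdot\kappa_2'$ and $\sigma=\pm$,

$$
W_\sigma(\kappa)W_\sigma(\kappa')=\zeta^{\sigma[\kappa,\kappa']/2}\,W_\sigma(\kappa+\kappa'). \tag{1}
$$

For $\kappa\ne0$, the eigenvalues are the $q$-th roots of unity, with equal multiplicities.

Every register has a fixed sign $\sigma$. To *test* it with key $\kappa$, we measure the eigenvalue $e^{2\pi i\theta}$ of $W_\sigma(\kappa)$, where $|\theta|\le1/2$. The test passes if $|\theta|\le w$. The register is *marked* with $\kappa\neq0$ if its state is

$$
q^{-\nu}\sum_{|j|<J}\Bigl(1-\frac{|j|}{J}\Bigr)W_\sigma(j\kappa). \tag{2}
$$

The sum is the Fejér kernel in $\theta$, which lies between $0$ and $1/(4J\theta^2)$. A marked register therefore fails its test with probability at most $1/(4Jw^2)\le L^{-6}$. A maximally mixed register passes with probability at most $3w$.

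*The tree.* Consider the binary tree whose nodes at level $h=0,\dots,H-1$ are the strings $x\in\{+,-\}^h$. A level and its nodes are *thick* if $\ell+1$ divides $h+1$, and *thin* otherwise. In particular, the leaves are thick. One system has two registers per level, one of each sign, with $\nu=2$ at thin levels and $\nu=2\ell$ at thick levels. Thus

$$
d=q^{8\ell(L+1)},\qquad \log d=O(L^{44}).
$$

For each $a\in\{1,\dots,M\}$ and each node $x$, we fix a public nonzero key $\kappa_a(x)$ of the size appropriate to the level of $x$. The keys are chosen in Lemma 4.

The observable $O_a$ is the accepting projector of the following measurement. Start at the root. At a node $x$, test both registers of its level with $\kappa_a(x)$. If $x$ is a leaf, accept when both pass. Otherwise, move to the child $x\sigma$ if only the register of sign $\sigma$ passes, and reject if both or neither pass. Hence

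$$
O_a=\sum_{x\text{ leaf}}Q_{a,x},
$$

where $Q_{a,x}$ projects onto acceptance at the leaf $x$. These projectors are mutually orthogonal, because two paths require different outcomes of the same tests where they separate.

### C. Estimation protocol for identical copies

For two registers of equal size, the operators $W_+(\kappa)\otimes W_-(\kappa)$ commute. Their joint eigenbasis is the Bell basis. We label it by $y\in\mathbb F_q^{2\nu}$, so that the eigenvalue is $\zeta^{\kappa\cdot y}$. Say that $y$ *supports* $\kappa$ if $\kappa\cdot y/q$ is within $2w$ of an integer. Set

$$
\eta=\frac1{LH},\qquad n_0=\bigl\lceil 8\eta^{-4}\ln(4LHq^{4\ell})\bigr\rceil,\qquad \Lambda=15\ell n_0 .
$$

The protocol has three steps.

1. *Bell sampling.* Take $n_0$ pairs of consecutive systems. At every level, measure the $+$ register of the first system and the $-$ register of the second in the Bell basis.
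2. *Listing.* Let $\mathcal K_h$ be the set of keys supported by at least a fraction $3\eta^2/4$ of the outcomes at level $h$. List every $a$ such that $\kappa_a(x)\in\mathcal K_{|x|}$ for some node $x$. Abort if the list has more than $H\Lambda$ entries.
3. *Direct estimation.* Measure each listed $O_a$ on $\lceil L^2\ln(4LH\Lambda)\rceil$ new systems and report the acceptance frequency. Report $0$ for every other $a$.

The protocol stores one copy and uses at most $n=\mathrm{poly}(L)$ systems. It works because an appreciable acceptance probability must either split at some node or concentrate on one leaf. In both cases, two conjugate registers often pass the test for the same key, and Bell sampling detects this.

### D. The drifting source

Choose $a$ uniformly. For each string $v\in\{+,-\}^{\le L}$, including the empty string, choose an independent uniform string $s_v\in\{+,-\}^\ell$. Identify $t\in\{1,\dots,2^L\}$ with the strings $t_1\cdots t_L\in\{+,-\}^L$ in lexicographic order, and define the leaf

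$$
x^s(t)=s_\emptyset\;t_1\;s_{t_1}\;t_2\;s_{t_1t_2}\cdots t_L\;s_{t_1\cdots t_L}.
$$

The paths to these leaves form the *tree of $s$*. It branches at its internal thick nodes and takes a single random direction at each thin node.

Let $\omega_t$ be the following product state. For each internal node $x$ on the path to $x^s(t)$, take the register of that level whose sign is the direction of the path, and mark it with $\kappa_a(x)$. At the last level, mark both registers with the key of the leaf. All other registers are maximally mixed. The source moves gradually through these states:

$$
\rho_{(t-1)L+j}=\Bigl(1-\frac jL\Bigr)\omega_t+\frac jL\,\omega_{t+1},
\qquad 1\le j\le L,\quad 1\le t<2^L. \tag{3}
$$

The intuition is as follows. A thin key only ever appears with one sign, so it has no conjugate partner. An internal thick key appears with one sign during some time interval and with the other sign during the next. All Bell pairs for that key must cross one instant, and the memory limits their number. These few pairs are useless, because the key also depends on $\ell$ fresh random bits $s_v$. Similarly, a leaf key appears in too few systems to be useful. In the average state, by contrast, both signs of the first thick key are present at all times.

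### E. Non-asymptotic guarantees

The following propositions are proved in Appendices B and C.

**Proposition 1.** *For every state $\rho$ on $\mathbb C^d$, the protocol of Section II C, run on identical copies, estimates all $\operatorname{tr}(O_a\rho)$ within $1/L$ with probability at least $1-1/L$.*

**Proposition 2.** *Every trajectory in Eq. (3) satisfies*

$$
\tfrac12\|\rho_{t+1}-\rho_t\|_1\le\frac1L,\qquad
\bigl|\operatorname{tr}(O_{a'}\rho_t)-\delta_{aa'}\bigr|\le\frac1L \tag{4}
$$

*for all $t$ and $a'$. Suppose that a protocol stores $L$ copies and runs for $N\le2^L$ rounds. Then the joint law of $a$ and the record is within total variation distance $2^{-L}$ of that of a uniform $a$ and an independent record produced from maximally mixed inputs.*

Together they give the main result.

**Theorem 1.** *For every sufficiently large $L$, there are projectors $O_1,\dots,O_M$ on $\mathbb C^d$ and an integer $n$, with $\log d$, $\log M$ and $n$ bounded by polynomials in $L$, such that the following hold.*

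*(i) A protocol storing one copy estimates all expectation values within $1/L$ from $n$ identical copies of any state, with probability at least $1-1/L$.*

*(ii) For every protocol storing $L$ copies and every $N\le2^L$, there is a fixed trajectory, satisfying Eq. (4) for some $a$, on which the protocol estimates all $\operatorname{tr}(O_{a'}\bar\rho_N)$ within $1/3$ with probability at most $2^{1-L}$.*

*(iii) For every trajectory of length $N\ge Ln^2$, accuracy $1/L$ is achieved with probability at least $1-2/L$ by storing $n$ copies. Storing one copy suffices if the systems arrive in uniformly random order.*

*Proof.* Part (i) is Proposition 1, and (iii) follows from Lemma 1. For (ii), Eq. (4) shows that estimates of accuracy $1/3$ identify $a$. By Proposition 2, this happens with probability at most $1/M+2^{-L}$ on average over $(a,s)$. The same bound therefore holds for some fixed $(a,s)$. ∎

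By Eq. (4), the difficulty does not come from choosing the average as the target. Estimating the expectation values of the first state, the last state or a withheld system would also identify $a$.

## III. Pauli observables under arbitrary drift

Pauli operators equal their conjugates up to sign, so a state can serve as its own partner. A Pauli operator that matters for the average can then be detected from nearby systems while the run is in progress.

### A. Estimation protocol

We combine Bell sampling [2] with an online version of the auxiliary-state method of Refs. [4, 5]. Let $d=2^m$ and $\epsilon,\delta\in(0,1)$. Divide the run into $T$ blocks of $b$ rounds, where

$$
\alpha=\epsilon^2/16,\qquad b=\lceil2/\alpha\rceil+1,\qquad T=\lceil12\alpha^{-2}\ln(4^{m+1}/\delta)\rceil .
$$

In block $j$, choose a uniformly random ordered triple of distinct positions.

1. *Detection.* Measure the first two systems of the triple in the Bell basis. This gives an eigenvalue $Y_j(P)=\pm1$ of $P\otimes P$ for every Pauli operator $P$. Once $\sum_{i\le j}Y_i(P)\ge2\alpha T$, declare $P$ *active* in all later blocks.
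2. *Choice of probe.* Using only earlier blocks, choose a finitely supported distribution $\mu_j$ over states such that $v_j(P)=\mathbb E_{\chi\sim\mu_j}[\operatorname{tr}(P\chi)^2]\ge\alpha$ for all active $P$. Abort if none exists.
3. *Linear estimation.* Draw $\chi\sim\mu_j$, prepare it, and measure it with the third system in the Bell basis, obtaining $Y_j'(P)$. Set $\hat x_j(P)=Y'_j(P)\operatorname{tr}(P\chi)/v_j(P)$ for active $P$, and $\hat x_j(P)=0$ otherwise.

The final estimate is $\frac1T\sum_j\hat x_j(P)$. Only the first step needs memory, and it stores one copy.

### B. Non-asymptotic guarantees

**Theorem 2.** *For every trajectory of length*

$$
N=bT=O\!\left(\frac{m+\log(1/\delta)}{\epsilon^6}\right),
$$

*this protocol estimates all $4^m$ values $\operatorname{tr}(P\bar\rho_N)$ within $\epsilon$ with probability at least $1-\delta$. This remains true if the source chooses the states of each block using the record of the earlier blocks.*

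The proof is in Appendix D. Single-copy protocols need $2^{\Omega(m)}$ samples even for identical states [3], so the exponential advantage persists.

## IV. Conclusions

We have shown that the price of removing the i.i.d. assumption depends on the available quantum memory. It is negligible for the single-copy estimators of Refs. [6, 7], and polynomial when the whole i.i.d. sample can be stored. In between, it can be exponential in $L$, even for a slowly varying product source whose relevant expectation values barely move.

This limits reductions of de Finetti type [11]. Since $L=n^{\Omega(1)}$ in Theorem 1, no general method turns $n$-sample two-copy protocols into protocols for drifting sources that use $\mathrm{poly}(n,\log d,\log M)$ samples and store $n^{o(1)}$ copies. Robustness with a small memory must use some property of the task, as Theorem 2 does.

The construction has limitations. Its observables are engineered, and our protocols are efficient in samples but not in classical computation. In terms of the number of qubits $m$, the lower bound is the stretched exponential $2^{m^{\Omega(1)}}$. It remains open whether $2^{\Omega(m)}$ is possible, and whether the factor $\epsilon^{-6}$ in Theorem 2 can be lowered to the i.i.d. two-copy value $\epsilon^{-4}$.

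## Appendix A: Algebraic and statistical tools

### 1. Averages of displacement operators

Consider a tensor product of registers. Some of them, called *slots*, are each assigned a sign $\sigma_r$ and a node. Slots of the same node have the same size. For integer vectors indexed by slots, define

$$
\langle u,v\rangle=\sum_r\sigma_ru_rv_r \pmod q .
$$

Call $u$ and $v$ *orthogonal* if $\langle u,v\rangle=0$, and call $u$ *neutral* if $\langle u,u\rangle=0$. If $u$ is supported at a single node, of size $\nu$, set

$$
W^u(\kappa)=\bigotimes_rW_{\sigma_r}(u_r\kappa),\qquad \Phi_u=\mathbb E_{\kappa\in\mathbb F_q^{2\nu}}W^u(\kappa).
$$

For neutral $u$, these are code projectors of the kind studied in Ref. [17]. We prove what we need directly.

**Lemma 2.** *Let each vector below be supported at a single node of size $\nu$.*

*(a) If $u$ is not neutral, then $\|\Phi_u\|=q^{-\nu}$. If $u$ is neutral and nonzero modulo $q$, then $\Phi_u$ is a projector of normalized trace $q^{-2\nu}$.*

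*(b) Let $u,v$ be neutral. If they are orthogonal, then $\Phi_u$ and $\Phi_v$ commute. Otherwise $\|\Phi_u\Phi_v\|\le q^{-\nu}$.*

*(c) Let $u_1,\dots,u_r$ be neutral and pairwise orthogonal. Let $A$ be a set of registers such that $\Gamma_{ij}=\langle u_i|_A,u_j|_A\rangle$ is invertible modulo $q$. If the marginal on $A$ of a unit vector $\phi$ has rank at most $R$, then*

$$
\|\Phi_{u_1}\cdots\Phi_{u_r}\phi\|^2\le Rq^{-\nu r}.
$$

*Proof.* Suppose that unitaries indexed by a finite abelian group $G$ satisfy $S_xS_y=\gamma(x,y)S_{x+y}$, where $\gamma$ is a nondegenerate alternating bicharacter. Then $S_x^\dagger=S_{-x}$, so $\mathbb E_xS_x$ is Hermitian. Its square is $\mathbb E_y\mathbb E_x\gamma(x,y)S_y=I/|G|$. Hence

$$
\|\mathbb E_xS_x\|=|G|^{-1/2}. \tag{A1}
$$

(a) By Eq. (1), $W^u(\kappa)W^u(\kappa')=\zeta^{\langle u,u\rangle[\kappa,\kappa']/2}W^u(\kappa+\kappa')$. If $u$ is not neutral, Eq. (A1) applies. Otherwise $W^u$ is a group representation, so its average is a projector. Only $\kappa=0$ contributes to the trace.

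(b) Equation (1) gives

$$
W^u(\kappa)W^v(\kappa')=\zeta^{\langle u,v\rangle[\kappa,\kappa']}\,W^v(\kappa')W^u(\kappa), \tag{A2}
$$

which proves the first claim. If $\langle u,v\rangle\ne0$, then $W^u(\kappa)\Phi_u=\Phi_u$ and Eq. (A2) force $\Phi_uW^v(\kappa')\Phi_u=0$ for $\kappa'\neq0$. Thus $\Phi_u\Phi_v\Phi_u=q^{-2\nu}\Phi_u$.

(c) Let $G=(\mathbb F_q^{2\nu})^r$. The product $\Pi=\prod_i\Phi_{u_i}$ is a projector of the form $\mathbb E_{x\in G}U_x\otimes V_x$. Here $U_x=\prod_iW^{u_i|_A}(x_i)$, and $V_x$ is the corresponding product outside $A$. By Eqs. (1) and (A2), $U_x\otimes U_x^\dagger$ satisfies the hypothesis of Eq. (A1) with $\gamma(x,y)=\zeta^{\sum_{ij}\Gamma_{ij}[x_i,y_j]}$. Therefore

$$
\mathbb E_x|\langle\psi|U_x|\psi\rangle|^2\le q^{-\nu r}
$$

for every unit vector $\psi$. The same holds for $V_x$, whose Gram matrix is $-\Gamma$. Cauchy–Schwarz gives $\|\Pi(\psi\otimes\psi')\|^2\le q^{-\nu r}$ for unit product vectors. The Schmidt coefficients of $\phi$ sum to at most $\sqrt R$, so the triangle inequality completes the proof. ∎

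### 2. Almost commuting measurements

**Lemma 3.** *Consider at most $Z$ projectors $\Pi_i$ with $\|[\Pi_i,\Pi_j]\|\le\xi$. Measure them in order on a unit vector $\phi$, and let $\mathcal S$ be the set of accepted indices. For every index set $\mathcal T$,*

$$
\Bigl|\Pr[\mathcal T\subseteq\mathcal S]-\bigl\|\textstyle\prod_{i\in\mathcal T}\Pi_i\,\phi\bigr\|^2\Bigr|\le2Z^2\xi ,
$$

*where the factors act in the order of measurement.*

*Proof.* The probability is $\langle\phi|(\mathcal E_1\circ\mathcal E_2\circ\cdots)(I)|\phi\rangle$. Here $\mathcal E_i(X)=\Pi_iX\Pi_i$ for $i\in\mathcal T$, and $\mathcal E_i(X)=\Pi_iX\Pi_i+\Pi_i^\perp X\Pi_i^\perp$ otherwise. All these maps are contractions in operator norm. In the second case, $\|X-\mathcal E_i(X)\|=\|[\Pi_i,X]\|$. Remove the maps with $i\notin\mathcal T$, starting from the innermost. Each then acts on a product of at most $2Z$ projectors, so its removal costs at most $2Z\xi$. ∎

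### 3. Choice of the keys

**Lemma 4.** *The keys can be chosen with the following properties.*

*(K1) All keys are nonzero, and the root keys $\kappa_a(\emptyset)$ are pairwise linearly independent.*

*(K2) For every level $h$ and every sequence of $n_0$ Bell outcomes whose set $\mathcal K_h$ has density at most $q^{-2/3}$, fewer than $\Lambda$ pairs $(a,x)$ with $|x|=h$ satisfy $\kappa_a(x)\in\mathcal K_h$.*

*(K3) Let $V_a=\bigotimes_iW_{\sigma_i}(j_i\kappa_a(x_i))$ have at most $4c$ factors, with arbitrary nodes $x_i$, signs $\sigma_i$ and integers $|j_i|<J$. Let $\mathbb EV$ be the average of this operator when distinct nodes have independent uniform keys. Then $\|\frac1M\sum_aV_a-\mathbb EV\|\le Z^{-2}$.*

*Proof.* Choose all keys independently and uniformly. There are at most $M2^H\le q^{1/3}$ of them. Property (K1) fails with probability at most $q^{1/3-4}+2M^2q^{-3}$.

For (K2), there are at most $Hq^{4\ell n_0}$ choices of level and sequence. For each, the probability that $\Lambda$ keys fall in $\mathcal K_h$ is at most $(q^{1/3}q^{-2/3})^\Lambda$. The total failure probability is at most $Hq^{-\ell n_0}$.

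For (K3), let $Y=\frac1M\sum_a(V_a-\mathbb EV)$ and $p=\lceil10\ell c\log_2q\rceil$. In the expansion of $\mathbb E\operatorname{tr}(Y^\dagger Y)^p$, a term vanishes if some index occurs only once. At most $M^pp^{2p}$ terms remain, and the dimension is at most $q^{8\ell c}$. Since $M=Z^6$, Markov's inequality gives

$$
\Pr[\|Y\|>Z^{-2}]\le q^{8\ell c}(4p^2/Z^2)^p\le q^{8\ell c}2^{-p}\le q^{-2\ell c}.
$$

There are at most $(2^{H+2}J)^{4c+1}\le q^c$ choices of factors. The three failure probabilities thus sum to less than one. ∎

The proof only uses independence of any $\max(\Lambda,8pc)$ keys. Their coordinates may therefore be values of one polynomial over $\mathbb F_q$ of degree $\mathrm{poly}(L)$, so the whole family of observables has a description of polynomial length.

## Appendix B: Proof of Proposition 1

Let $p_h(\kappa)$ be the probability that a Bell outcome at level $h$ supports $\kappa$. By Hoeffding's inequality, with probability at least $1-1/(2L)$, all empirical frequencies are within $\eta^2/4$ of $p_h(\kappa)$. Assume this event.

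*The list contains every $a$ with $\operatorname{tr}(O_a\rho)\ge1/L$.* Give each node the weight $\sum\operatorname{tr}(Q_{a,x'}\rho)$, summed over the leaves $x'$ below it. The root has weight at least $H\eta$. Walk down the tree, always moving to a heavier child. Either both children of some node $x$ have weight at least $\eta$, or each of the $H-1$ steps loses less than $\eta$ and we reach a leaf $x$ of weight at least $\eta$.

In both cases, each register at the level of $x$ passes the test with $\kappa=\kappa_a(x)$ with probability at least $\eta$. On two independent copies, the eigenvalue phases of $W_+(\kappa)$ and $W_-(\kappa)$ are independent, and their sum is the phase of $W_+(\kappa)\otimes W_-(\kappa)$. Hence $p_{|x|}(\kappa)\ge\eta^2$, and $a$ is listed.

*The list is short.* Bell vectors are maximally entangled, so on a product state each outcome has probability at most $q^{-\nu}$. Since $\nu\ge2$, two independent outcomes $y,y'$ are linearly dependent with probability at most $2/q$. If they are linearly independent and $\kappa$ is uniform, then $\kappa\cdot y$ and $\kappa\cdot y'$ are independent and uniform.

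Let $\beta$ be the fraction of $z\in\mathbb F_q$ with $z/q$ within $2w$ of an integer, so that $\beta\le5w\le\eta^2/4$. Expanding the square over two independent outcomes gives

$$
\mathbb E_\kappa\bigl(p_h(\kappa)-\beta\bigr)^2\le2/q .
$$

Every $\kappa\in\mathcal K_h$ has $p_h(\kappa)\ge\eta^2/2$. Thus $\mathcal K_h$ has density at most $32/(q\eta^4)\le q^{-2/3}$. By (K2), the protocol does not abort.

Finally, Hoeffding's inequality makes all direct estimates accurate within $1/L$, except with probability at most $1/(2L)$. Unlisted observables have expectation below $1/L$. ∎

## Appendix C: Proof of Proposition 2

### 1. Expectation values

The first bound in Eq. (4) follows from Eq. (3). On $\omega_t$, the measurement defining $O_a$ follows the marked path and accepts, except with probability at most $(H+1)L^{-6}+3wH\le1/L$. For $a'\ne a$, Eq. (2) and (K1) show that the eigenvalue measured with key $\kappa_{a'}(\emptyset)$ is uniform on both root registers. Hence $\operatorname{tr}(O_{a'}\omega_t)\le6w$. The second bound follows by convexity.

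### 2. Structure of a protocol with bounded memory

We pass to a stream of $2^L$ *batches*, where batch $t$ is $\omega_t^{\otimes2L}$. A simulator that keeps $L$ copies from each batch until the next arrives can produce the states in Eq. (3) and run the original protocol. If the batches are maximally mixed, so are the simulated inputs. It therefore suffices to treat protocols acting on batches, with memory dimension at most

$$
D=d^{2L}=q^{g\ell}.
$$

Refining the record cannot decrease total variation distance. We may thus assume that each outcome has a single Kraus operator, and that the initial and final memories have dimension one.

Let $d_t=d^{2Lt}$. A record $y$ of the first $t$ batches has a Kraus operator $K_y$ from these batches to the memory, and $\sum_yK_y^\dagger K_y=I$. Omitting zero operators, define

$$
p_0(y)=\frac{\operatorname{tr}K_y^\dagger K_y}{d_t},\qquad
\tau_y=\frac{K_y^\dagger K_y}{\operatorname{tr}K_y^\dagger K_y}.
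$$

Here $p_0$ is the law of the record on maximally mixed inputs. Neither $p_0$ nor $\tau_y$ depends on $(a,s)$. We use three facts.

- **(M1)** $\mathbb E_{y\sim p_0}\tau_y=I/d_t$.
- **(M2)** $\tau_y$ has rank at most $D$, and rank one for a complete record.
- **(M3)** The marginal of $\tau_y$ on any interval of batches has rank at most $D^2$.

The first two are immediate. For (M3), let $K:\mathbb C^D\otimes\mathcal H\to\mathbb C^D$ be the composition of the Kraus operators applied during the interval, whose batches have Hilbert space $\mathcal H$. Write $K^\dagger|j\rangle=\sum_i|i\rangle\otimes e_{ij}$. Every vector in the range of $K_y^\dagger$ then has the form $\sum_{ij}\psi_i\otimes e_{ij}\otimes\psi_j'$, with $\psi_i$ on earlier batches and $\psi'_j$ on later ones. The marginal is therefore supported on the span of the $D^2$ vectors $e_{ij}$.

### 3. Reduction to terms of bounded degree

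For fixed $s$, each marked register $r$ in the stream has a node $x_r$ and a sign $\sigma_r$. Let $u$ assign it an integer $|u_r|<J$, and let $|u|$ count the nonzero entries. By Eq. (2), the state of the stream is

$$
\Omega_{a,s}=\frac1{d_{2^L}}\sum_uf_uW_a^u,\qquad
W_a^u=\bigotimes_rW_{\sigma_r}(u_r\kappa_a(x_r)),
$$

where $0<f_u=\prod_r(1-|u_r|/J)\le e^{-|u|/J}$.

Let $\mathcal U_0$ contain the vectors with $0<|u|<c$. For $t\ge1$, let $\mathcal U_t$ contain the vectors on the first $t$ batches whose count of nonzero entries first reaches or exceeds $c$ in batch $t$. A batch has $2L(H+1)\le c$ marked registers, so all these vectors satisfy $|u|\le2c$. The number of vectors with $|u|\le 2c$ is at most

$$
(2^{L+1}cJ)^{2c}\le\sqrt Z. \tag{C1}
$$

Set $P_t^{a,s}=\sum_{u\in\mathcal U_t}f_uW_a^u$. This operator is Hermitian because $\mathcal U_t=-\mathcal U_t$. Grouping terms by the batch in which the count reaches $c$ gives the exact identity

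$$
\Omega_{a,s}=\frac{I+P_0^{a,s}}{d_{2^L}}+\sum_{t=1}^{2^L}\frac{P_t^{a,s}}{d_t}\otimes\Omega^{>t}_{a,s}, \tag{C2}
$$

where $\Omega_{a,s}^{>t}$ is the state of the later batches.

Take the term containing $P_t$, average it over $s$, and apply the protocol. Let $\Delta_t$ be the $\ell_1$ norm of the resulting signed measure on records, averaged over $a$. It suffices to prove $\sum_{t\ge0}\Delta_t\le2^{-L}$.

For $t\ge1$, condition on $a$ and on the $L+1$ strings $s_v$ for which $v$ is a prefix of $t$. The batches with any other prefix $v$ lie entirely before $t$ or entirely after it. Thus $P_t^{a,s}$ and $\Omega^{>t}_{a,s}$ are conditionally independent.

Let $\tilde P_t$ be the conditional mean of $P_t^{a,s}$. The conditional mean of the later batches is a state. The rest of the protocol therefore acts on the memory as a channel, which contracts the trace norm. Hence

$$
\Delta_t\le\mathbb E\sum_y\frac{\|K_y\tilde P_tK_y^\dagger\|_1}{d_t}
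=\mathbb E\,\mathbb E_{y\sim p_0}\bigl\|\sqrt{\tau_y}\,\tilde P_t\sqrt{\tau_y}\bigr\|_1,
$$

where $y$ is the record of the first $t$ batches. The same bound holds for $t=0$, with complete records and conditioning only on $a$.

Hölder's inequality with exponents $(4,2,4)$ gives

$$
\|\sqrt\tau P\sqrt\tau\|_1^2\le\|\tau^{1/4}P\tau^{1/4}\|_2^2=\langle\phi|P\otimes\overline P|\phi\rangle .
$$

Here the bar denotes complex conjugation, and $\phi$ is the vectorization of $\sqrt\tau$. It is a unit vector on two copies of the input space, which we call *sides*, and its marginals are $\tau$ and $\tau^T$. By Cauchy–Schwarz,

$$
\Delta_t^2\le\mathbb E_{s,s'}F_t(s,s'),\qquad
F_t(s,s')=\mathbb E_{y\sim p_0}\bigl\langle\phi_y\big|\,\mathbb E_a\bigl[P_t^{a,s}\otimes\overline{P_t^{a,s'}}\bigr]\big|\phi_y\bigr\rangle . \tag{C3}
$$

For $t=0$, the samples $s$ and $s'$ are independent. For $t\ge1$, they share the $L+1$ conditioned strings and are otherwise independent.

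### 4. Counting the terms that the memory can retain

**Lemma 5.** *Let $B=(2J)^{4g}$, and let $k$ be the number of thick nodes common to the trees of $s$ and $s'$. Then*

$$
F_0(s,s')\le B^k-1+\frac4Z,\qquad
F_t(s,s')\le e^{-2L^6}B^{\ell+k}+\frac4Z\quad(t\ge1).
$$

*Proof.* Take as slots the registers marked under $s$ on the first side and those marked under $s'$ on the second. Reverse the signs on the second side, to account for conjugation. A pair $(u,u')$ is then a vector on the slots. It is the sum of its *components*, meaning its nonzero restrictions to single nodes. By Eq. (C1), $F_t$ is a sum over at most $Z$ pairs, with coefficients $f_uf_{u'}\in(0,1]$.

*Step 1: averaging the keys.* By (K3), we may replace $\mathbb E_a[W_a^u\otimes\overline{W_a^{u'}}]$ by the product of $\Phi_v$ over the components $v$ of the pair. The total error is at most $1/Z$. The factors of this product act on disjoint slots.

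*Step 2: discarding small terms.* If some component is not neutral, the product has norm at most $q^{-2}$ by Lemma 2(a). Otherwise it is a projector. Suppose that a component $v$ lies at a node belonging to only one of the trees. The product is then bounded above by $\Phi_v$, which acts on one side. By (M1) and Lemma 2(a), its average expectation is at most $q^{-4}$. Discarding both kinds of pairs costs at most $Zq^{-2}\le1/Z$.

*Step 3: passing to probabilities.* Let $\mathcal V$ be the set of components of the remaining pairs. They are neutral and lie at common nodes, and $|\mathcal V|\le Z$ by Eq. (C1). By Lemma 2(b), the projectors $\Phi_v$ for $v\in\mathcal V$ have commutators of norm at most $2q^{-2}$.

Measure these projectors in some order on $\phi_y$, and let $\mathcal S\subseteq\mathcal V$ be the accepted set. Say that a remaining pair *survives* if all its components belong to $\mathcal S$. By Lemma 3, replacing the expectation of each product by its survival probability costs at most $4Z^3q^{-2}\le1/Z$.

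*Step 4: excluding large independent sets.* Call a subset of $\mathcal V$ *bad* if it has one of the following forms. Linear independence is over the reals.

1. Two vectors that are not orthogonal.
2. A set of $g\ell$ pairwise orthogonal vectors at thin nodes, whose restrictions to one side are linearly independent. For $t=0$, any single vector at a thin node is also bad.
3. A set of $g+1$ pairwise orthogonal vectors at one internal thick node, whose restrictions to the slots of one sign on one side are linearly independent.

We claim that $\|\prod_{v\in\mathcal T}\Phi_v\,\phi_y\|^2\le1/q$ for every bad set $\mathcal T$. For the first form, this follows from Lemma 2(b).

For the second form, let $A$ be the side in question. For a single vector, take a side on which it is nonzero. A thin node has only one child in each tree, so all its slots in $A$ have the same sign. For the third form, let $A$ consist of the batches, on the given side, whose paths pass through the relevant child of the thick node. They form an interval, and all slots of that node in $A$ have the same sign.

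In both cases, the integer matrix $\Gamma$ of Lemma 2(c) is block diagonal by nodes. Each block is, up to sign, the Euclidean Gram matrix of linearly independent vectors. Hadamard's inequality gives

$$
0<|\det\Gamma|\le(2cJ^2)^{g\ell}<q,
$$

so $\Gamma$ is invertible modulo $q$. For the second form, Lemma 2(c) and (M2) give the bound $Dq^{-2g\ell}$, or $q^{-2}$ for a single vector when $t=0$. For the third form, Lemma 2(c) and (M3) give $D^2q^{-2\ell(g+1)}$. Since $D=q^{g\ell}$, the claim follows.

There are at most $Z^{g\ell}\le\sqrt q$ bad sets. By Lemma 3, $\mathcal S$ contains one with probability at most $\sqrt q\,(q^{-1}+4Z^2q^{-2})\le2/\sqrt q$. This event contributes at most $2Z/\sqrt q\le1/Z$.

*Step 5: counting.* Suppose that $\mathcal S$ contains no bad set. Its vectors are then pairwise orthogonal. Those at thin nodes span at most $g\ell$ dimensions on each side, hence at most $2g\ell$ in total. For $t=0$ there are none. Those at an internal thick node span at most $4g$ dimensions, since there are two sides and two signs. A leaf has at most $8L\le4g$ slots.

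Consequently, $\mathcal S$ spans a real space of dimension at most $4g(\ell+k)$, or $4gk$ for $t=0$. A vector in an $r$-dimensional subspace is determined by $r$ suitable coordinates. Such a subspace therefore contains at most $(2J)^r$ integer vectors with entries in $(-J,J)$.

Every surviving pair is a nonzero vector in the span of $\mathcal S$. So at most $B^k-1$ pairs survive for $t=0$, and at most $B^{\ell+k}$ for $t\ge1$. In the latter case $|u|,|u'|\ge c$, and each coefficient is at most $e^{-2c/J}=e^{-2L^6}$. Adding the four errors proves the lemma. ∎

### 5. Averaging over the trees

A thick node in the tree of $s$ is a string that determines its branching directions $v$ and ends in $s_v$. Hence $k$ is at most the number of $v$ with $s_v=s'_v$. There are fewer than $2^{L+1}$ strings $v$. Moreover, $\log B=O(L^2\log L)$, whereas $\ell=L^3$. For independent $s,s'$, this gives

$$
\mathbb EB^k\le(1+2^{-\ell}B)^{2^{L+1}}\le1+2^{-\ell/2}.
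$$

If $L+1$ strings are shared, the bound acquires a factor $B^{L+1}$. Equation (C3) and Lemma 5 now yield

$$
\Delta_0^2\le2^{-\ell/2}+\frac4Z,\qquad
\Delta_t^2\le2e^{-2L^6}B^{\ell+L+1}+\frac4Z\quad(t\ge1).
$$

Since $\log B^{\ell+L+1}=O(L^5\log L)$, every $\Delta_t$ is at most $2^{-L^2}$ for large $L$. Their sum is at most $(2^L+1)2^{-L^2}\le2^{-L}$. ∎

## Appendix D: Proof of Theorem 2

We use Freedman's inequality [18]. If martingale differences satisfy $|X_j|\le R$ and their conditional variances sum to at most $V$, then

$$
\Pr\Bigl[\max_j\Bigl|\sum_{i\le j}X_i\Bigr|\ge\lambda\Bigr]\le2\exp\Bigl(-\frac{\lambda^2}{2V+2R\lambda/3}\Bigr).
$$

Let $\varrho_j$ be the average state of block $j$, and let $x_j(P)=\operatorname{tr}(P\varrho_j)$. Conditional expectations below are taken given the earlier blocks and the states of block $j$.

Averaging over two distinct positions gives

$$
0\le x_j(P)^2-\mathbb E\,Y_j(P)\le\frac1{b-1}\le\frac\alpha2 .
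$$

Apply Freedman's inequality with $(R,V,\lambda)=(2,T,\alpha T/2)$ and a union bound over $P$. With probability at least $1-\delta/2$,

$$
\Bigl|\sum_{i\le j}\bigl(Y_i(P)-x_i(P)^2\bigr)\Bigr|\le\alpha T \tag{D1}
$$

for all $P$ and all completed blocks $j$. Assume this event.

If $P$ is active in block $j$, then $\sum_{i<j}x_i(P)^2\ge\alpha T$. The distribution giving weight $1/T$ to each earlier $\varrho_i$, and the remaining weight to $I/d$, is therefore a valid choice of $\mu_j$. Thus the protocol never aborts.

The blocks in which $P$ is inactive form an initial segment $1,\dots,j_0$, and $\sum_{i<j_0}Y_i(P)<2\alpha T$. By Eq. (D1), $\sum_{i\le j_0}x_i(P)^2\le3\alpha T+1\le4\alpha T$. Cauchy–Schwarz bounds the omitted contribution by

$$
\frac1T\sum_{i\le j_0}|x_i(P)|\le2\sqrt\alpha=\frac\epsilon2 .
$$

It remains to treat the active blocks, which we do without conditioning on Eq. (D1). For active $P$,

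$$
\mathbb E\,\hat x_j(P)=x_j(P),\qquad \mathbb E\,\hat x_j(P)^2\le1/\alpha,\qquad|\hat x_j(P)|\le1/\alpha .
$$

The differences $\hat x_j(P)-x_j(P)$, set to zero while $P$ is inactive or after an abort, are thus martingale differences. Apply Freedman's inequality with $(R,V,\lambda)=(2/\alpha,T/\alpha,\epsilon T/2)$. Their sum is at most $\epsilon T/2$ in absolute value for every $P$, except with probability $\delta/2$. Adding the two errors and the two failure probabilities proves the theorem. ∎
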